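# Sufficient conditions for optimality in shape optimization: a counterexample and a short proof under nondegeneracy

Claude

*Autonomous unpublished manuscript*

This paper concerns the theorem of Fujii (1994) that a stationary plane domain with positive second variation is an isolated local minimum for a Dirichlet problem with an integral objective. First, a second-order expansion is derived from Green's formula and an energy estimate. Then, the theorem is shown to be false as stated. Finally, for smooth data and a domain bounded by one $C^6$ curve, it is proved under one additional condition: two explicit functions on the boundary have no common zero. If the density of the constraint does not vanish identically on the boundary, this condition is also necessary for quadratic growth.

## 1. Introduction

Our aim is a simple proof of as much as possible of Theorem 3.1 of Fujii (1994). **That theorem is false as stated, so it cannot be proved at full strength.** We give a counterexample with polynomial data on the disk. We then keep Fujii's hypotheses and conclusion, and add the condition that two coefficients of the second variation never vanish at the same point. This condition holds, for instance, when the normal derivatives of the state and of the adjoint state have no zeros.

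The second variation used here is Fujii's. Its positivity is usually available only in a norm weaker than that of the perturbations. Dambrine and Pierre (2000) overcame this difficulty for a model energy by proving coercivity throughout a neighborhood of the stationary domain. Eppler (2000) and Eppler, Harbrecht and Schneider (2007) studied sufficient conditions based on coercivity. The closest work we know is Dambrine and Lamboley (2019). They gave a general stability theorem, and verified its remainder hypothesis for the Dirichlet energy and the first eigenvalue by estimating the second derivative along a path of domains. Prunier (2023) treated the eigenvalue for $C^{1,\gamma}$ perturbations of a ball. We have not been able to consult Belov and Fujii (1997), which may overlap with our comments on Fujii's example.

Our remainder estimate needs no path of domains, no differentiability of the state with respect to the domain, and no uniform higher regularity on perturbed domains. We apply Green's formula once, with a transplanted adjoint state as a test function. Adjoint states are used to avoid derivatives of the state also by Ito, Kunisch and Peichl (2008) and by Kasumba and Kunisch (2014). An interpolation inequality of Gagliardo–Nirenberg type then shows that coercivity in $L^2$ is enough.

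Section 2 formulates the problem and proves the expansion. Section 3 contains the counterexample and the sufficient conditions. No result of Fujii (1994) is used in the proofs.

## 2. Second-order expansion

Let $\Omega\subset\mathbf R^2$ be the domain enclosed by a simple closed curve $\Gamma$ of class $C^6$. We write $n$ for the outward normal, a subscript $n$ for the normal derivative, and $1/R$ for the curvature, positive for a disk. Let $k(x)\ge0$, $f(x)$, $h(x)$ and $g(x,u)$ be of class $C^\infty$, let $\kappa$ be a constant, and put $A=\Delta-k$. The state $u$ solves

$$Au=f\ \text{ in }\Omega,\qquad u=\kappa\ \text{ on }\Gamma. \tag{1}$$

The problem is to minimize

$$J(\Omega)=\int_\Omega g(x,u)\,dx\quad\text{subject to}\quad I(\Omega)=\int_\Omega h\,dx=\text{const.} \tag{2}$$

Domains satisfying the constraint are called admissible. Replacing $u$ by $u-\kappa$, and changing $f$ and $g$ accordingly, we assume $\kappa=0$. The adjoint state $p$ solves

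$$Ap=g_u(x,u)\ \text{ in }\Omega,\qquad p=0\ \text{ on }\Gamma. \tag{3}$$

Fix $\gamma=7/8$. By Schauder theory, $u,p\in C^{5,\gamma}(\overline\Omega)$, and we extend both to $C^4$ functions on $\mathbf R^2$ (Gilbarg, Trudinger, 1983, Theorem 6.19 and Lemma 6.37). Put $\alpha=u_n$ and $\beta=p_n$ on $\Gamma$. We call $\Omega$ *stationary* if, for some constant $\lambda$,

$$g(x,u)-\alpha\beta-\lambda h=0\quad\text{on }\Gamma. \tag{4}$$

Let us define two functions on $\Gamma$ by

$$a=\frac12\left\{\frac{g-\lambda h}{R}+(g_x-\lambda\nabla h)\cdot n-g_u\alpha-u_{nn}\beta\right\},\qquad b=\alpha\beta. \tag{5}$$

Let $B(v,z)=\int_\Omega(\nabla v\cdot\nabla z+kvz)\,dx$, and let $P\xi$ be the solution of $Av=0$ with boundary values $\xi$. For $\rho\in H^1(\Gamma)$, put $\phi=-P(\alpha\rho)$ and

$$Q(\rho)=\int_\Gamma a\rho^2\,d\Gamma+B\big(P(\alpha\rho),P(\beta\rho)\big)+\frac12\int_\Omega g_{uu}\phi^2\,dx. \tag{6}$$

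For $\rho\in C^3$ the middle term equals $-\int_\Gamma p_n\phi_n\rho\,d\Gamma$. Thus $Q$ is the form $\delta^{(2)}J-\lambda\delta^{(2)}I$ given by Fujii's formulas (30) and (31); his (51) repeats (30) with a misprint. The associated symmetric bilinear form $Q(\rho,\xi)$ is bounded on $H^1(\Gamma)$.

For $\rho$ small in $C^1(\Gamma)$, let $\Omega_\rho$ be the domain enclosed by $\{x+\rho(x)n(x):x\in\Gamma\}$. In normal coordinates, every continuous function $W$ satisfies

$$\int_{\Omega_\rho}W\,dx-\int_\Omega W\,dx=\int_\Gamma\int_0^{\rho}W(x+tn)\Big(1+\frac tR\Big)dt\,d\Gamma. \tag{7}$$

We write $\|\cdot\|$ for the norm of $H^1(\Omega)$ and $L=J-\lambda I$. Constants depend only on $\Omega$ and the data unless stated otherwise.

**LEMMA 2.1** *Let $\Omega$ be stationary. Let $V\in C^1(\mathbf R^2;\mathbf R^2)$ satisfy $V=\rho n$ on $\Gamma$, and put $\epsilon=\sup(|V|+|DV|)$ and $\nu=\|V\|$. If $\epsilon$ is small enough, then*

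$$|L(\Omega_\rho)-L(\Omega)-Q(\rho)|\le C\epsilon\nu^2. \tag{8}$$

PROOF. The diffeomorphism $T=\mathrm{id}+V$ maps $\Omega$ onto $\Omega'=\Omega_\rho$. Write $\bar v=v\circ T$, and let $B'$ be the form $B$ on $\Omega'$. A change of variables gives

$$|B'(v,z)-B(\bar v,\bar z)|\le C\epsilon\|\bar v\|\,\|\bar z\|. \tag{9}$$

For $v=u$ or $v=p$, put $e_v=\bar v-v-V\cdot\nabla v$. By Taylor's formula, $|e_v|+|\nabla e_v|\le C(|V|^2+|V||DV|)$. Hence

$$\|e_u\|+\|e_p\|\le C\epsilon\nu. \tag{10}$$

The residuals $r=f-Au$ and $r^*=g_u(x,u)-Ap$ are of class $C^2$ and vanish on $\overline\Omega$. Therefore

$$|\bar r|+|\bar r^*|\le C|V|^2\ \text{ in }\Omega,\qquad \|r\|_{L^2(\Omega')}+\|r^*\|_{L^2(\Omega')}\le C\epsilon\nu. \tag{11}$$

*The state.* Let $u'$ be the state on $\Omega'$ and put $w=u'-u$. Then $Aw=r$ in $\Omega'$ and $w=-u$ on $\partial\Omega'$. The maximum principle gives $|w|\le C\epsilon$.

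Since $\phi=-V\cdot\nabla u$ on $\Gamma$, we have $\|\phi\|\le C\nu$, and $y=\bar w-\phi+e_u$ belongs to $H^1_0(\Omega)$. Moreover, $B(\phi,y)=0$ and $B'(w,y\circ T^{-1})=-\int_{\Omega'}r\,(y\circ T^{-1})\,dx$. So (9)–(11) yield

$$\|y\|^2\le CB(y,y)=CB(\bar w+e_u,y)\le C\epsilon(\|\bar w\|+\nu)\|y\|\le C\epsilon(\|y\|+\nu)\|y\|.$$

For small $\epsilon$, it follows that

$$\|\bar w-\phi\|\le C\epsilon\nu,\qquad\|\bar w\|\le C\nu. \tag{12}$$

*The functional.* Let $\simeq$ denote equality up to $O(\epsilon\nu^2)$. Expanding $g(x,u+w)$ in $w$, and using $|w|\le C\epsilon$, (11) and (12), we get

$$L(\Omega')\simeq\int_{\Omega'}\big(g(x,u)-\lambda h\big)dx+\int_{\Omega'}wAp\,dx+\frac12\int_\Omega g_{uu}\phi^2dx. \tag{13}$$

As $w+u\in H_0^1(\Omega')$, Green's formula reads

$$\int_{\Omega'}wAp\,dx=-\int_{\Omega'}\operatorname{div}(u\nabla p)\,dx-B'(w,p). \tag{14}$$

Split $p=z+p\circ T^{-1}$ on $\Omega'$, so that $\bar z=V\cdot\nabla p+e_p$ and $p\circ T^{-1}\in H_0^1(\Omega')$. If $x\in\Omega$ and $\bar r(x)\ne0$, the segment from $x$ to $Tx$ meets $\Gamma$, whence $|p(x)|\le C|V(x)|$. Thus

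$$|B'(w,p\circ T^{-1})|=\Big|\int_{\Omega'}r\,(p\circ T^{-1})\,dx\Big|\le C\int_\Omega|V|^3dx\le C\epsilon\nu^2.$$

By (9), (10) and (12), and because $V\cdot\nabla p=\beta\rho$ on $\Gamma$,

$$B'(w,p)\simeq B'(w,z)\simeq B(\phi,V\cdot\nabla p)=-B\big(P(\alpha\rho),P(\beta\rho)\big). \tag{15}$$

*The boundary term.* Put $W=g(x,u)-\lambda h-\operatorname{div}(u\nabla p)$. This is a $C^2$ function with $\int_\Omega W\,dx=L(\Omega)$, and (4) says exactly that $W=0$ on $\Gamma$. On $\Gamma$ we have $\Delta p=g_u$ and $p_{nn}=g_u-\beta/R$. Consequently, by (4),

$$W_n=(g_x-\lambda\nabla h)\cdot n+g_u\alpha-u_{nn}\beta-\alpha p_{nn}-\alpha\Delta p=2a.$$

The trace inequality gives $\int_\Gamma|\rho|^3d\Gamma\le C\epsilon\nu^2$. Hence (7) gives

$$\int_{\Omega'}W\,dx\simeq L(\Omega)+\int_\Gamma a\rho^2d\Gamma.$$

Together with (13)–(15), this is (8). ■

## 3. Sufficient conditions

Fix $1\le q<\infty$. Fujii's distance $d(\Omega,\Omega')$ between nearby $C^6$ domains is the larger of the $W^{4,q}$ norms of the two functions that represent each boundary as a normal graph over the other.

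**DEFINITION 3.1** *An admissible domain $\Omega$ is an isolated local minimum if $J(\Omega')>J(\Omega)$ for all admissible $C^6$ domains $\Omega'\ne\Omega$ with $d(\Omega,\Omega')$ small enough.*

Let $X=\{\rho\in C^3(\Gamma):\int_\Gamma h\rho\,d\Gamma=0\}$. Fujii's theorem asserts that a stationary domain is an isolated local minimum whenever

$$Q(\rho)>0\quad\text{for all }\rho\in X\setminus\{0\}. \tag{16}$$

His argument normalizes a sequence in $W^{4,q}$ and applies (16) to a limit in $C^3$. That limit may be zero, and the following example shows that the gap cannot be closed.

**EXAMPLE 3.1** Let $\Omega$ be the unit disk, $k=0$, $f=-1$, $h=1$, and

$$g(x,u)=(|x|^2-1)\,x_2^8-(|x|^2-1)^2.$$

Then $p=0$, condition (4) holds with $\lambda=0$, and

$$Q(\rho)=\int_{-\pi}^{\pi}\rho^2\sin^8\theta\,d\theta.$$

So (16) holds. The misprint mentioned above has no effect here, since $g_u=0$.

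Choose $\zeta\in C_c^\infty(-1,1)$ with $\int\zeta=0$ and $\int\zeta^3=1$. For small $\delta>0$, put $\tau(\theta)=\delta^7\zeta(\theta/\delta)$ on $[-\pi,\pi]$, and let $\Omega^\delta$ be the smooth domain $|x|^2<1+\tau(\theta)$. Its area is $\pi+\frac12\int\tau=\pi$, so it is admissible.

We have $\tau\to0$ in $C^6$. The two normal graph functions are smooth functions of $(\tau,\tau')$ that vanish when $\tau=0$. Hence $d(\Omega,\Omega^\delta)\to0$ for every $q$. However, the substitution $t=|x|^2-1$ gives

$$J(\Omega^\delta)-J(\Omega)=\frac12\int_{-\pi}^{\pi}\int_0^{\tau}\big\{t(1+t)^4\sin^8\theta-t^2\big\}\,dt\,d\theta=O(\delta^{23})-\frac{\delta^{22}}6<0.$$

Thus the disk is not even a local minimum.

We now turn to the positive results. Let $\|\cdot\|_\sigma$ denote the norm of $H^\sigma(\Gamma)$, with $\|\cdot\|_0$ the $L^2$ norm. Note that $W^{4,q}(\Gamma)\subset W^{4,1}(\Gamma)\subset C^3(\Gamma)$ continuously.

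**THEOREM 3.1** *Let $\Omega$ be admissible and stationary, and suppose that for some $c>0$*

$$Q(\rho)\ge c\|\rho\|_0^2\quad(\rho\in X). \tag{17}$$

*Then every admissible $\Omega_\rho$ with $\|\rho\|_{W^{4,1}}$ small enough satisfies*

$$J(\Omega_\rho)-J(\Omega)\ge\frac c2\|\rho\|_0^2. \tag{18}$$

*In particular, $\Omega$ is an isolated local minimum for every $q$.*

PROOF. Let $\rho\neq0$ and $M=\|\rho\|_{W^{4,1}}$. The Fourier coefficients of $\rho$ with respect to arclength satisfy $|\hat\rho_m|\le CM(1+|m|)^{-4}$. Splitting the series at $|m|=N\ge1$, we obtain

$$\|\rho\|_{C^1}\le C\big(N^{3/2}\|\rho\|_0+N^{-2}M\big),\qquad \|\rho\|_1\le C\big(N\|\rho\|_0+N^{-5/2}M\big).$$

Fix $C_0$ such that $\|\rho\|_0\le C_0M$ for all $\rho$, and choose $N^{7/2}=C_0M/\|\rho\|_0$. Then

$$\|\rho\|_{C^1}\|\rho\|_1^2\le CN^{7/2}\|\rho\|_0^3\le CM\|\rho\|_0^2.$$

Apply Lemma 2.1 with $V(x+tn)=\chi(t)\rho(x)n(x)$, where $\chi$ is a fixed cutoff with small support and $\chi(0)=1$. Since $\epsilon\le C\|\rho\|_{C^1}$ and $\nu\le C\|\rho\|_1$, an admissible $\Omega_\rho$ satisfies

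$$|J(\Omega_\rho)-J(\Omega)-Q(\rho)|\le CM\|\rho\|_0^2. \tag{19}$$

By (7) and admissibility, $\ell=\int_\Gamma h\rho\,d\Gamma$ is $O(\|\rho\|_0^2)$. Fix $\rho_0\in C^4(\Gamma)$ with $\int_\Gamma h\rho_0\,d\Gamma=1$; if $h\equiv0$ on $\Gamma$, take $\rho_0=0$. Then $\rho-\ell\rho_0\in X$, and (17) gives

$$Q(\rho)\ge Q(\rho-\ell\rho_0)-CM|\ell|\ge(c-CM)\|\rho\|_0^2.$$

With (19), this proves (18). ■

It remains to decide when Fujii's hypothesis (16) implies (17). The compactness argument below is the classical one for Legendre forms (Hestenes, 1951; see also Dambrine, Lamboley, 2019). Additional work is needed because $b$ may vanish and because (16) concerns only $C^3$ functions.

**LEMMA 3.1** *Assume (16). Then (17) holds for some $c>0$ if and only if $a$ and $b$ have no common zero on $\Gamma$.*

PROOF. *Step 1: transfer to the circle.* Let $\Phi$ map the unit disk $\mathbf D$ conformally onto $\Omega$. By the Kellogg–Warschawski theorem, $\Phi\in C^{5,\gamma}(\overline{\mathbf D})$ and $\Phi'\neq0$ on $\overline{\mathbf D}$ (Pommerenke, 1992, Theorems 3.5 and 3.6). We regard functions on $\Gamma$ as functions of the angle $\theta$, absorb the positive factor $|\Phi'|$ into $a$ and $h$, and take norms and the scalar product $\langle\cdot,\cdot\rangle$ with respect to $d\theta$. Then $\alpha,\beta,b\in C^{4,\gamma}$ and $a,h\in C^{3,\gamma}$.

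Let $P_0$ denote harmonic extension to $\mathbf D$. Its Dirichlet form is given by the formula of Douglas (1931):

$$E(\rho,\xi)=2\pi\sum_m|m|\hat\rho_m\overline{\hat\xi_m}=\iint\frac{(\rho(\theta)-\rho(\theta'))(\xi(\theta)-\xi(\theta'))}{8\pi\sin^2\frac{\theta-\theta'}2}\,d\theta\,d\theta'.$$

Multiplying out the numerators, we find for any Lipschitz factorization $b=b_1b_2$ that

$$E(b_1\rho,b_2\rho)-E(\rho,b\rho)=\iint\frac{(b_1(\theta)-b_1(\theta'))(b_2(\theta)-b_2(\theta'))}{8\pi\sin^2\frac{\theta-\theta'}2}\rho(\theta)\rho(\theta')\,d\theta\,d\theta'. \tag{20}$$

The kernel is bounded, so it defines a compact operator on $L^2$. For $(b_1,b_2)=(\alpha,\beta)$ the kernel is of class $C^{3,\gamma}$, and the operator maps $L^2$ into $C^{3,\gamma}\subset H^{15/4}$.

By conformal invariance and the harmonicity of $P_0(\beta\rho)$, the last two terms of (6) add up to

$$E(\alpha\rho,\beta\rho)+\int_{\mathbf D}\Big\{k\,P(\alpha\rho)P_0(\beta\rho)+\frac12g_{uu}\,P(\alpha\rho)^2\Big\}|\Phi'|^2dx,$$

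where $k$, $g_{uu}$ and $P$ have been transplanted to $\mathbf D$. The coefficients are of class $C^4$.

For $1\le\sigma\le15/4$, the operators $P$ and $P_0$ map $H^{\sigma-1}(\partial\mathbf D)$ into $H^{\sigma-1/2}(\mathbf D)$. Their adjoints map $H^{\sigma-1/2}(\mathbf D)$ into $H^\sigma(\partial\mathbf D)$, since each takes a source to the normal derivative of the solution of a homogeneous Dirichlet problem, up to sign. These are the standard regularity and trace theorems on a disk (Lions, Magenes, 1972). Therefore

$$Q(\rho)=Q_0(\rho)+\langle K\rho,\rho\rangle,\qquad Q_0(\rho)=E(\rho,b\rho)+\langle a\rho,\rho\rangle, \tag{21}$$

where $K$ is symmetric and bounded from $H^{\sigma-1}$ to $H^\sigma$ for these $\sigma$. In particular, $K$ is compact on $L^2$.

We shall also use the following consequence of the Fourier series for $E$. If $v_j\in H^1$ and $v_j\rightharpoonup0$ in $L^2$, then for every constant $\Lambda$

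$$E(v_j,v_j)\ge\Lambda\|v_j\|_0^2-o(1). \tag{22}$$

*Step 2: signs of the coefficients.* Fix $\theta_0$ and a two-dimensional subspace of $C_c^\infty(-1,1)$. For each small $\delta$, choose $\eta_\delta$ of unit $L^2$ norm in this subspace so that $\rho_\delta=\delta^{-1/2}\eta_\delta((\theta-\theta_0)/\delta)$ belongs to $X$. Then $\|\rho_\delta\|_0=1$, $\rho_\delta\rightharpoonup0$ and $\|\rho_\delta'\|_0\le C/\delta$. Since $|E(\rho,\xi)|\le\|\rho'\|_0\|\xi\|_0$,

$$Q(\rho_\delta)=b(\theta_0)E(\rho_\delta,\rho_\delta)+a(\theta_0)+O\big(|b'(\theta_0)|\big)+o(1).$$

By (22), $E(\rho_\delta,\rho_\delta)\to\infty$. So (16) forces $b\ge0$ everywhere. At a zero $\theta_0$ of $b$ we then have $b'(\theta_0)=0$ and $Q(\rho_\delta)\to a(\theta_0)$. Hence $a(\theta_0)\ge0$, and (17) fails if $a(\theta_0)=0$.

From now on, suppose there is no common zero. Then $a>0$ wherever $b=0$. By compactness, $a+\Lambda b\ge c_0>0$ for some constants $\Lambda$ and $c_0$.

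The function $\sqrt b$ is Lipschitz, by the inequality $b'^2\le2b\sup|b''|$ (Glaeser, 1963). Use (20) with $b_1=b_2=\sqrt b$, and (22) with $v_j=\sqrt b\,\rho_j$. We obtain

$$\liminf Q_0(\rho_j)\ge c_0\quad\text{if }\rho_j\in H^1,\ \|\rho_j\|_0=1,\ \rho_j\rightharpoonup0\text{ in }L^2. \tag{23}$$

*Step 3: a null vector.* Suppose that (17) fails. Take $\rho_j\in X$ with $\|\rho_j\|_0=1$, $Q(\rho_j)\to0$ and $\rho_j\rightharpoonup\rho$ in $L^2$. Then $\langle h,\rho\rangle=0$, and $\rho\ne0$ by (21) and (23).

Since $Q\ge0$ on $X$, the Cauchy–Schwarz inequality gives $Q(\rho_j,\xi)\to0$ for $\xi\in X$. For fixed $\xi\in C^3$, the form $Q(\cdot,\xi)$ is continuous in $L^2$. Hence, for some constant $\mu$,

$$Q_0(\rho,\xi)=\langle\mu h-K\rho,\xi\rangle\quad(\xi\in C^3). \tag{24}$$

If $\rho\in C^3$, the choice $\xi=\rho$ gives $Q(\rho)=0$, contrary to (16). As $H^{15/4}\subset C^3$, it suffices to prove that $\rho\in H^{\sigma-1}$ implies $\rho\in H^\sigma$ for $\sigma=1,2,3,15/4$.

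*Step 4: regularity.* In Fourier coefficients,

$$Q_0(\rho,\xi)=2\pi\sum_{m,l}Q_{ml}\hat\rho_l\overline{\hat\xi_m},\qquad Q_{ml}=\frac{|m|+|l|}2\,\hat b_{m-l}+\hat a_{m-l}.$$

For $0<t<1$, put $\omega(y)=y^\sigma(1+ty)^{-\sigma-2}$, and let $S$ multiply the $m$-th Fourier coefficient by $\omega_m=\omega(1+|m|)$. Then $S\rho\in H^2$ and $S^2\rho\in H^4\subset C^3$. Because $Q_{ml}$ is Hermitian, we have the following identity, a form of the IMS localization formula:

$$Q_0(\rho,S^2\rho)-Q_0(S\rho)=\pi\sum_{m,l}Q_{ml}(\omega_m-\omega_l)^2\hat\rho_l\overline{\hat\rho_m}. \tag{25}$$

All constants below are independent of $t$. By symmetry, we need only estimate the terms with $\omega_l\le\omega_m$ and $j=m-l\ne0$. The inequalities $|\omega'(y)|\le4\omega(y)/y\le4y^{\sigma-1}$ give

$$\omega_m-\omega_l\le C\omega_m\frac{|j|}{|m|+|l|},\qquad \omega_m-\omega_l\le C\big(|j|(1+|l|)^{\sigma-1}+|j|^\sigma\big).$$

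With $d_j=|j||\hat b_j|+|\hat a_j|$, it follows that

$$|Q_{ml}|(\omega_m-\omega_l)^2\le C\omega_md_j\big(|j|(1+|l|)^{\sigma-1}+|j|^\sigma\big).$$

Since $b\in H^{19/4}$ and $a\in H^{15/4}$, the sequence $|j|d_j$ is summable and $|j|^\sigma d_j$ is square summable. For $\sigma\ge2$ we have $\sum|\hat\rho_l|\le C\|\rho\|_{\sigma-1}$. For $\sigma=1$ the two terms in parentheses coincide. In either case, Young's convolution inequality bounds the absolute value of (25) by $C\|S\rho\|_0\|\rho\|_{\sigma-1}$.

Taking $\xi=S^2\rho$ in (24), we conclude that

$$Q_0(S\rho)\le C\big(\|\mu h-K\rho\|_\sigma+\|\rho\|_{\sigma-1}\big)\|S\rho\|_0,$$

and the factor in parentheses is finite.

Suppose $\|S\rho\|_0\to\infty$ along a sequence $t\to0$. Each Fourier coefficient of $S\rho$ stays bounded, so the unit vectors $S\rho/\|S\rho\|_0$ tend weakly to zero. The upper limit of their $Q_0$-values is at most zero, which contradicts (23). Thus $\|S\rho\|_0$ stays bounded, and $\rho\in H^\sigma$ by monotone convergence. ■

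We can now state the corrected form of Fujii's theorem.

**THEOREM 3.2** *In the setting of Section 2, let $\Omega$ be admissible and satisfy Fujii's conditions (4) and (16).*

*(i) If the functions $a$ and $b$ of (5) have no common zero on $\Gamma$, then $\Omega$ is an isolated local minimum for every $1\le q<\infty$. Moreover, (18) holds with some $c>0$ for all admissible $\Omega_\rho$ with $\|\rho\|_{W^{4,1}}$ small enough. This applies in particular if $u_np_n$ has no zero on $\Gamma$.*

*(ii) If $a$ and $b$ have a common zero and $h\not\equiv0$ on $\Gamma$, then this growth estimate holds for no $c>0$.*

PROOF. Part (i) follows from Lemma 3.1 and Theorem 3.1.

For (ii), suppose that the estimate holds, and let $\rho\in X\cap C^4$. By (7) and the implicit function theorem, there is $\tau(t)=O(t^2)$ such that $\Omega_{t\rho+\tau(t)\rho_0}$ is admissible for small $t$. Insert these domains in (18) and (19), divide by $t^2$, and let $t\to0$. We get $Q(\rho)\ge\frac c2\|\rho\|_0^2$. This is impossible for the functions $\rho_\delta$ of Step 2 centered at the common zero, since $Q(\rho_\delta)\to0$. ■

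We close this section with the torsion problem.

**EXAMPLE 3.2** Let $\Omega$ be the unit disk, $k=0$, $f=-1$, $h=1$, and $g=-u+\mu|x|^2$ with $\mu\ge0$. Then $u=p=(1-|x|^2)/4$, $b=1/4$ and $\lambda=a=\mu-1/4$. For $\rho\in X$,

$$Q(\rho)=\frac14E(\rho,\rho)+\Big(\mu-\frac14\Big)\|\rho\|_0^2\ge\mu\|\rho\|_0^2.$$

So the disk is an isolated local minimum when $\mu>0$.

The case $\mu=0$ is Fujii's own example. There $Q(\cos\theta)=0$, and the disk is not isolated, because translations preserve $J$. The coefficient $-1/8$ in his formula (72) should be $-3/8$.

## 4. Concluding remarks

Fujii's theorem is false in general, and it becomes true when $a$ and $b$ have no common zero. When they have one, the first and second variations do not always decide the question. Indeed, delete the term $-(|x|^2-1)^2$ from $g$ in Example 3.1. Both variations stay the same. But $g$ is now negative almost everywhere inside the disk and positive almost everywhere outside it, so the disk is a strict global minimum.

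Lemma 2.1 also gives a remainder estimate of the kind used in the earlier work. Take $V$ harmonic in $\Omega$ with boundary values $\rho n$, and extend it to the plane in $C^1$. Then (8) bounds the remainder by $C\|\rho\|_{C^{1,\gamma}}\|\rho\|_{1/2}^2$. The lemma concerns only stationary $C^6$ plane domains, whereas Dambrine and Lamboley (2019) allow $C^3$ domains in any dimension for their functionals.

The conformal map is used only in Lemma 3.1. We have not extended that lemma to domains with holes or to higher dimensions.
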